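\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inter}{int}

\title{Controllability function and time of motion\\
for one-sided restrictions on the control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{center}
Mathematics Subject Classification 2020: 93D40, 93B52, 93B05
\end{center}

\begin{abstract}
The admissible synthesis problem is studied for a compact convex control set
which may have zero on its boundary. For a linear system we prove that a stable
finite-time synthesis exists if and only if the origin is a rest point for some
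admissible control and the system is locally null controllable. The control can
be taken continuous, smooth outside the origin, and defined on the whole null
controllable set. A controllability function which is the time of motion exists
if and only if the linear system is locally null controllable in arbitrarily
small time. In the remaining solvable cases the time of motion is necessarily
discontinuous, and our control gives it the least possible upper limit at the
origin. The synthesis is also obtained, locally, for nonlinear systems whose
first approximation at an admissible rest point is locally null controllable
under the same restriction, with a remainder of order $1+\mu$, $\mu>0$.
\end{abstract}

\section{Introduction}

The admissible synthesis problem is posed for a control system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\Omega\subset\R^r .
\end{equation}
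One looks for a positional control $u(x)\in\Omega$, defined in an open
neighborhood $Q$ of the origin, such that the trajectory of
\begin{equation}\label{closed}
\dot x=f(x,u(x))
\end{equation}
issuing from any $x\in Q\setminus\{0\}$ stays in $Q$ and reaches the origin at a
finite time $T(x)$, the \emph{time of motion}. We include two further
requirements in the problem. The right-hand side of \eqref{closed} must be
locally Lipschitz in $Q\setminus\{0\}$, and the origin must be stable, that is,
$\sup_{0\le t<T(x)}|x(t)|\to0$ as the initial point $x$ tends to $0$.

Korobov's method \cite{korobov} solves this problem by means of a
\emph{controllability function}. This is a continuous function $\Theta$, positive
and continuously differentiable for $x\ne0$, with $\Theta(0)=0$, whose derivative
along \eqref{closed} satisfies
\begin{equation}\label{kor}
\dot\Theta\le-\beta\,\Theta^{1-1/\alpha},\qquad 0<\alpha,\beta<\infty .
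\end{equation}
It gives stability and the bound $T\le(\alpha/\beta)\Theta^{1/\alpha}$ near the
origin. For the linear system
\begin{equation}\label{lin}
\dot x=Ax+Bu,\qquad u\in\Omega,
\end{equation}
Korobov and Sklyar \cite{ks} found a controllability function with
$\dot\Theta=-1$, so that $T=\Theta$. Choque-Rivero, Korobov and Skoryk \cite{cks}
asked for a wider supply of such functions and obtained a family of them for the
chain of integrators.

These works assume that $0\in\inter\Omega$. The assumption fails whenever an
actuator works in one direction only, as a jet or a cable does. Open-loop
controllability in this situation has long been understood. Let $S_\theta$ be the
set of points which measurable controls with values in $\Omega$ can bring to the
origin along \eqref{lin} in time at most $\theta$, and put
\begin{equation}\label{tau}
S=\bigcup_{\theta>0}S_\theta,\qquad
\tau=\inf\{\theta>0:\ 0\in\inter S_\theta\}\in[0,\infty].
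\end{equation}
The system is \emph{locally null controllable} if $0\in\inter S$. For a convex
$\Omega$ containing $0$ the sets $S_\theta$ are convex and increase, so this means
that $\tau<\infty$. If such a set $\Omega$ has interior points, Brammer's theorem
\cite{brammer}, which extends \cite{sy}, states that $\tau<\infty$ if and only if
\begin{equation}\label{bram}
\begin{gathered}
\operatorname{rank}(B,AB,\dots,A^{n-1}B)=n,\quad\text{and}\\
\text{no real eigenvector $p$ of $A^*$ satisfies $\la p,Bv\ra\le0$ for all
$v\in\Omega$.}
\end{gathered}
\end{equation}
The case $\tau=0$ is characterized in \cite{bianchini}.

Less is known about positional controls. Smirnov \cite{smirnov} treated asymptotic
stabilization with $0\in\partial\Omega$, including stabilization by the first
approximation. The nearly time-optimal controls of \cite{ab} are discontinuous.
The continuous finite-time constructions known to us, up to the recent papers
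\cite{wcm,xz}, use controls of both signs. There is a real obstacle to removing
this restriction. By \eqref{tau}, every synthesis for \eqref{lin} has
\begin{equation}\label{lower}
\limsup_{x\to0}T(x)\ge\tau ,
\end{equation}
and already for $\ddot\varphi+\varphi=u$, $0\le u\le1$, one has $\tau=\pi$. For such
a system no controllability function exists. On the other hand, an example of Bhat
and Bernstein \cite{bb} shows that a continuous finite-time stable system can have
a discontinuous time of motion. So \eqref{lower} does not decide whether a
synthesis exists.

We are thus led to two questions. For which systems and restrictions is the
synthesis problem solvable? For which of them is there a controllability function
equal to the time of motion?

We answer both for all systems \eqref{lin} with compact convex $\Omega$
(Theorems \ref{t2} and \ref{t3}). The problem is solvable exactly when
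$0\in B\Omega$ and $\tau<\infty$. In that case it is solved on the whole of $S$ by a
continuous control for which \eqref{lower} is an equality. A controllability
function equal to the time of motion exists exactly when $\tau=0$. For
$0<\tau<\infty$ its place is taken by a function which still satisfies
$\dot\Theta=-1$ and is smooth for $x\ne0$, but is discontinuous at the origin and
only bounds the time of motion from above. If $0\in\Omega$ and $\tau<\infty$, the
construction also solves the local problem for nonlinear systems with first
approximation \eqref{lin} and a remainder of order $1+\mu$ (Theorem \ref{t1}).

We start from ellipsoids of the type used in \cite{ks,cks}, which collapse in a
prescribed time, and center them on a countable family of trajectories with
controls in $\inter\Omega$. These ellipsoids are not nested, and so define no
function of the state. We superpose them, over all the trajectories and all
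arrival times up to $\theta$, in one convex function of the adjoint variable. The
result is a nested family of convex sets $K_\theta$ whose boundaries meet only at
the origin. Convex combinations of invariant ellipsoids and conjugate Lyapunov
functions are known tools in asymptotic stabilization \cite{hl,gthl}. Absorbing
nonlinear terms by making the ellipsoids shrink like a high power of time goes back
to \cite{korobov}.

Section 2 contains the construction, and Section 3 the theorems and examples.

\section{Preliminary results}

In this section $\Omega$ is compact and convex, $0\in\Omega$, and $\tau<\infty$.
Replacing $\R^r$ by the linear span of $\Omega$, we assume that
$\inter\Omega\ne\emptyset$. The word \emph{smooth} means $C^\infty$. We fix numbers
$\eps\in(0,1)$, $L\ge0$, $\mu>0$, $\delta>0$ and put
\[
\theta_1=\tau+1,\qquad \rho(x,u)=L(|x|+|u|)^{1+\mu}.
\]
The convex function $\rho$ will bound the nonlinear terms. For a linear system we
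take $L=0$.

For $p\in\R^n$ and $\theta>0$ let
\[
q(s,p)=-B^*e^{-A^*s}p,\qquad
P_\theta=\{p:\ \la q(s,p),v\ra\le0\ \text{ for all } s\in[0,\theta],\ v\in\Omega\}.
\]
The closed cones $P_\theta$ decrease as $\theta$ grows.

Choose an integer $k\ge1$ with $k\mu\ge2n-1$, and put $l=2k+2n-1$. Let $a\ge0$ be a
smooth function on $[0,\infty)$ with $a(\sigma)=\sigma$ for $\sigma\le\theta_1$ and
$a(\sigma)=0$ for $\sigma\ge\theta_1+1$. The variable $\sigma$ has the meaning of
the time left until arrival. Put
\[
N(\sigma)=\int_0^\sigma a(\sigma-s)^l\,e^{-As}BB^*e^{-A^*s}\,ds,\qquad
|p|_\sigma=\la N(\sigma)p,p\ra^{1/2}.
\]
Taking $\sigma-s$ as the variable of integration, we see that
\begin{equation}\label{N}
N'=a^lBB^*-AN-NA^* .
\end{equation}

\begin{lem}\label{l1}
\begin{itemize}
\item[i)] $P_\theta$ consists of the vectors $p$ such that $\la p,x\ra\le0$ for all
$x\in S_\theta$. We have $P_\theta=\{0\}$ for $\theta>\tau$ and $P_\theta\ne\{0\}$ for
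$0<\theta\le\tau$. The set $S$ is open and convex.
\item[ii)] $N(\sigma)$ is positive definite for all $\sigma>0$. There are $c,C>0$
such that for $0<\sigma\le\theta_1$
\begin{equation}\label{est}
\int_0^\sigma(\sigma-s)^k|q(s,p)|\,ds\ge c\,\sigma^{k+n}|p|,\qquad
c\,\sigma^{k+2n-1}|p|\le|p|_\sigma\le C\sigma^{k+n}|p| .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
i) A control can be continued by zero after arrival. Hence $S_\theta$ is the convex
set of the points $x=-\int_0^\theta e^{-As}Bu(s)\,ds$, and for these points
$\la p,x\ra=\int_0^\theta\la q(s,p),u(s)\ra\,ds$. Controls equal to $v$ on a short
interval and to $0$ elsewhere now give the first assertion. By separation,
$P_\theta=\{0\}$ if and only if $0\in\inter S_\theta$. If $\tau>0$, the sets of unit
vectors of $P_\theta$, $\theta<\tau$, are nested, compact and nonempty, and their
common point lies in $P_\tau$. Finally, a control which takes $x$ to $0$ takes all
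nearby points into $S_{\theta_1}$, so the convex set $S$ is open.

ii) If $q(\cdot,p)$ vanishes on an interval, it vanishes identically, and
$p\in P_{\theta_1}=\{0\}$. Thus $N(\sigma)>0$. By the Cayley--Hamilton theorem it
also follows that the first $n$ Taylor coefficients of $q(\cdot,p)$ at $s=0$
determine $p$. All norms on the polynomials of degree less than $n$ are equivalent.
So, after rescaling $[0,\sigma]$ to $[0,1]$, the Taylor polynomial has norm at least
$c_1\sigma^n|p|$ in $L^1(0,\sigma)$ for $\sigma\le1$. The remainder has norm
$O(\sigma^{n+1}|p|)$. Therefore
\[
\int_0^{\sigma/2}|q(s,p)|\,ds\ge c_2\sigma^n|p|,\qquad
\int_0^{\sigma/2}|q(s,p)|^2\,ds\ge c_2^2\,\sigma^{2n-1}|p|^2
\]
for small $\sigma$, and then, with a smaller $c_2$, for all $\sigma\le\theta_1$. Since
$\sigma-s\ge\sigma/2$ in these integrals, we get the lower bounds in \eqref{est}.
The upper bound is immediate.
\end{proof}

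Choose smooth functions $w_j:[0,\infty)\to\inter\Omega$, $j=1,2,\dots$, which are
dense among the continuous $\Omega$-valued functions for uniform convergence on
bounded intervals. Define $\gamma_j$ by
\begin{equation}\label{gam}
\gamma_j'=-A\gamma_j-a^kBw_j,\qquad\gamma_j(0)=0 .
\end{equation}
Let $\kappa=0$ if $L=0$ and $\kappa=1$ otherwise. For $\sigma>0$, $p\ne0$ and positive
numbers $\eta_j,\lambda_j$ put
\begin{align*}
h_j(\sigma,p)&=\lambda_j\bigl(\la p,\gamma_j(\sigma)\ra
   +\eta_je^{-\kappa\sigma}|p|_\sigma\bigr),\\
y_j(\sigma,p)&=\nabla_ph_j=\lambda_j\Bigl(\gamma_j(\sigma)
   +\eta_je^{-\kappa\sigma}\frac{N(\sigma)p}{|p|_\sigma}\Bigr),\\
v_j(\sigma,p)&=\lambda_ja(\sigma)^k\Bigl(w_j(\sigma)
   -\eta_je^{-\kappa\sigma}\frac{a(\sigma)^{l-k}B^*p}{2|p|_\sigma}\Bigr),
\end{align*}
and $h_j(\sigma,0)=0$. Thus $h_j(\sigma,\cdot)$ is the support function of an
ellipsoid, $y_j$ is its point with outer normal $p$, and $v_j$ is the control to be
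applied at this point.

\begin{lem}\label{l2}
The numbers $\eta_j,\lambda_j$ can be chosen so that $v_j\in\Omega$ for all
$\sigma>0$, and the following holds for $0<\sigma\le\theta_1$, $p\ne0$, with
$y_j=y_j(\sigma,p)$ and $v_j=v_j(\sigma,p)$.
\begin{itemize}
\item[i)] $v_j\in\inter\Omega$ and $|y_j|+|v_j|\le\delta$.
\item[ii)] $\partial_\sigma h_j(\sigma,p)+\la p,Ay_j+Bv_j\ra\le-|p|\,\rho(y_j,v_j)$.
If $L=0$, the left-hand side is zero for all $\sigma>0$.
\item[iii)] If $p_0\in P_\sigma\setminus\{0\}$, then
$\la p_0,y_j\ra\le h_j(\sigma,p_0)<-|p_0|\,\rho(y_j,v_j)$.
\item[iv)] If $p\notin P_\sigma$, then $h_j(\sigma,p)>0$ for some $j$.
\end{itemize}
\end{lem}

\begin{proof}
Let $d_j>0$ be such that $\Omega$ contains the ball of radius $d_j$ about
$w_j(\sigma)$ for all $\sigma\le\theta_1+1$. Since $l-k=k+2n-1$, Lemma \ref{l1} shows
that $a^{l-k}|p|/|p|_\sigma$ is bounded. Hence for small $\eta_j$ the bracket in the
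definition of $v_j$ lies in $\inter\Omega$. Fix such an $\eta_j$ with
$C\eta_j\le cd_j/2$, where $c,C$ are from \eqref{est}. If $\lambda_j\max a^k\le1$,
then $v_j\in\Omega$, and $v_j\in\inter\Omega$ wherever $a>0$.

For $\sigma\le\theta_1$ we have $|Np|/|p|_\sigma\le\|N\|^{1/2}\le C\sigma^{k+n}$.
Using $k\mu\ge2n-1$, we obtain
\begin{equation}\label{small}
|y_j|+|v_j|\le C_j\lambda_j\sigma^k,\qquad
\rho(y_j,v_j)\le C_j\lambda_j^{1+\mu}\sigma^{k+2n-1},
\end{equation}
with $C_j$ independent of $\lambda_j$. This gives i) for small $\lambda_j$.

From \eqref{N} and \eqref{gam} we find, for all $\sigma>0$,
\[
\partial_\sigma h_j+\la p,Ay_j+Bv_j\ra
=-\kappa\lambda_j\eta_je^{-\kappa\sigma}|p|_\sigma .
\]
This proves ii) for $L=0$. For $L>0$ and $\sigma\le\theta_1$ the right-hand side is at
most $-c\lambda_j\eta_je^{-\theta_1}\sigma^{k+2n-1}|p|$, and ii) follows from
\eqref{small} for small $\lambda_j$.

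Next, for $\sigma\le\theta_1$,
\begin{equation}\label{pg}
\la p,\gamma_j(\sigma)\ra=\int_0^\sigma(\sigma-s)^k\la q(s,p),w_j(\sigma-s)\ra\,ds .
\end{equation}
If $p_0\in P_\sigma$, then $\la q(s,p_0),w_j(\sigma-s)\ra\le-d_j|q(s,p_0)|$. By
\eqref{est} and the choice of $\eta_j$,
\[
h_j(\sigma,p_0)\le-\tfrac12\,cd_j\lambda_j\sigma^{k+n}|p_0| .
\]
Together with \eqref{small} this gives the second inequality of iii) for small
$\lambda_j$. The first one holds because $y_j$ belongs to the ellipsoid.

If $p\notin P_\sigma$, then $\la q(s,p),v\ra>0$ for some $v\in\Omega$ on a subinterval
of $(0,\sigma)$. So the integral \eqref{pg} is positive when $w_j$ is replaced by $v$
times a suitable continuous function with values in $[0,1]$. By density it is
positive for some $w_j$, which proves iv).
\end{proof}

We now superpose the ellipsoids. Let
\[
\chi(t)=\int_0^te^{-1/s}\,ds\quad(t>0),\qquad\chi(t)=0\quad(t\le0),\qquad
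\psi(t)=t\chi'(t)-\chi(t).
\]
The function $\chi$ is smooth and convex, $0\le\chi'<1$, and $\chi''(t)>0$ for $t>0$.
Since $\psi'(t)=e^{-1/t}/t$ for $t>0$, we have $\psi\ge0$ and $\psi(t)\to\infty$ as
$t\to\infty$. Let $z_j$ be the solution of
\[
z_j'=-Az_j-(1-\eps)Bw_j,\qquad z_j(0)=0 .
\]
The points $z_j(\sigma)$, $j\ge1$, $\sigma>0$, are dense in $(1-\eps)S$. For
$\theta>0$ put $\Phi=\Phi_0+\Phi_1$, where
\begin{align*}
\Phi_0(\theta,p)&=\sum_j\nu_j\int_0^\theta(1-e^{\sigma-\theta})\,
      \chi\bigl(h_j(\sigma,p)\bigr)\,d\sigma,\\
\Phi_1(\theta,p)&=\sum_j\int_0^\theta\chi(\theta-\sigma-\theta_1-j)\,
      \chi\bigl(\la p,z_j(\sigma)\ra-1\bigr)\,d\sigma ,
\end{align*}
and the numbers $\nu_j>0$ are specified below. The sum $\Phi_1$ is locally finite and
vanishes for $\theta\le\theta_1$. It serves only to enlarge the domain in the linear
case.

For $p\ne0$ introduce two measures on the set of pairs $(j,\sigma)$,
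$0<\sigma<\theta$:
\[
dm_0=\nu_j(1-e^{\sigma-\theta})\chi'(h_j)\,d\sigma,\qquad
dm_1=\chi(\theta-\sigma-\theta_1-j)\,\chi'(\la p,z_j\ra-1)\,d\sigma .
\]
Integration against them includes summation over $j$, and $|m_0|$, $|m_1|$ denote
their total masses. Put
\begin{equation}\label{XU}
X(\theta,p)=\int y_j\,dm_0+\int z_j\,dm_1,\qquad
U(\theta,p)=\int v_j\,dm_0+(1-\eps)\int w_j\,dm_1 .
\end{equation}

By \eqref{est}, each derivative of $h_j$ and $v_j$ grows at most like a power of
$1/\sigma$ as $\sigma\to0$, locally uniformly in $p\ne0$. Also $h_j=O(\sigma^k)$, and
$\chi$ vanishes to infinite order at $0$. Hence $\chi(h_j)$ and $\chi'(h_j)v_j$,
continued by zero to $\sigma\le0$, are smooth for $p\ne0$. So every term of our
series is smooth on $(0,\infty)\times(\R^n\setminus\{0\})$. We take the $\nu_j$ to
decrease so fast that the series converge with all derivatives on compact subsets of
this set, that $\nu_j|y_j|\le2^{-j}$ for $\sigma\le j$, and that
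\begin{equation}\label{nu}
(\theta_1+1)\sum_j\nu_j\le\eps .
\end{equation}
Then $\Phi$ is convex in $p\in\R^n$ and nondecreasing in $\theta$, and
\[
X=\nabla_p\Phi,\qquad |X|\le C(\theta),\qquad 0\le\Phi\le C(\theta)|p| .
\]
Finally, let
\[
W=\la p,X\ra-\Phi,\qquad \Sigma=\{(\theta,p):\ \theta>0,\ p\ne0,\ W(\theta,p)=1\}.
\]
Since $\la p,y_j\ra=h_j$ and $(t+1)\chi'(t)-\chi(t)\ge\chi'(t)$, we have
\begin{equation}\label{W}
W\ge\sum_j\nu_j\int_0^\theta(1-e^{\sigma-\theta})\psi(h_j)\,d\sigma+|m_1| .
\end{equation}
Note also that
\begin{equation}\label{pX}
\la p,X\ra=1+\Phi\ge1\quad\text{on }\Sigma .
\end{equation}

\begin{lem}\label{l3}
If $p\notin P_\theta$, then $(\theta,tp)\in\Sigma$ for some $t>0$. At every point
$(\theta,p)\in\Sigma$ the following holds.
\begin{itemize}
\item[i)] $\partial_\theta\Phi>0$, and the Hessian $\nabla_p^2\Phi$ is positive
definite.
\item[ii)] $U\in\Omega$. If $\theta\le\theta_1$, then $U\in\inter\Omega$,
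$|X|+|U|\le\delta$, and
\begin{equation}\label{HJ}
\partial_\theta\Phi+\la p,AX+BU\ra\le-|p|\,\rho(X,U).
\end{equation}
If $L=0$, the left-hand side of \eqref{HJ} is zero for every $\theta$.
\item[iii)] If $p_0\in P_\theta\setminus\{0\}$, then $\la p_0,X\ra<-|p_0|\,\rho(X,U)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $p\notin P_\theta$. Then $p\notin P_\sigma$ for some
$\sigma<\min(\theta,\theta_1)$, and by Lemma \ref{l2} iv)
\begin{equation}\label{pos}
h_j(\cdot,p)>0\ \text{ on a subinterval of }(0,\theta)\ \text{ for some } j .
\end{equation}
By \eqref{W}, $W(\theta,tp)\to\infty$ as $t\to\infty$. Since $W(\theta,tp)\to0$ as
$t\to0$, the first assertion follows. If, on the contrary,
$p\in P_\theta\setminus\{0\}$, then $\theta\le\tau$ and all $h_j(\sigma,p)$ with
$\sigma\le\theta$ are negative, so $W=0$. Hence \eqref{pos} holds at every point of
$\Sigma$, and $|m_0|>0$ there.

i) We have
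$\partial_\theta\Phi\ge\sum_j\nu_j\int_0^\theta e^{\sigma-\theta}\chi(h_j)\,d\sigma>0$.
The Hessian of $\chi(h_j)$ is $\chi''(h_j)y_jy_j^*+\chi'(h_j)\nabla_p^2h_j$. Where
$h_j>0$ it is positive definite, because the kernel of the nonnegative matrix
$\nabla_p^2h_j$ is spanned by $p$, and $\la p,y_j\ra=h_j\ne0$. All other
contributions to $\nabla^2_p\Phi$ are nonnegative.

ii) The function $v_j$ vanishes for $\sigma\ge\theta_1+1$. So by \eqref{nu} the first
term of $U$ lies in $\eps\Omega$. By \eqref{W} we have $|m_1|\le1$, so the second term
lies in $(1-\eps)\Omega$. Thus $U\in\Omega$. Taking $\theta-\sigma$ as the variable of
integration and then differentiating, we get
\begin{equation}\label{dth}
\partial_\theta\Phi=\int\partial_\sigma h_j\,dm_0+\int\la p,z_j'\ra\,dm_1 .
\end{equation}
There are no boundary terms, since $\chi(h_j)$ and $\chi(\la p,z_j\ra-1)$ vanish at
$\sigma=0$. For $L=0$, Lemma \ref{l2} ii) and the equation for $z_j$ turn
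\eqref{dth} into $\partial_\theta\Phi=-\la p,AX+BU\ra$.

Now let $L$ be arbitrary and $\theta\le\theta_1$. Then $m_1=0$ and $0<|m_0|\le1$. So
$(X,U)$ is an average of the points $(y_j,v_j)$ and $(0,0)$, in which the former have
positive weight. By Lemma \ref{l2} i), $U\in\inter\Omega$ and $|X|+|U|\le\delta$.
Jensen's inequality gives
\begin{equation}\label{jensen}
\rho(X,U)\le\int\rho(y_j,v_j)\,dm_0 .
\end{equation}
We obtain \eqref{HJ} by integrating Lemma \ref{l2} ii) against $m_0$ and using
\eqref{dth} and \eqref{jensen}.

iii) Here $\theta\le\tau$, and $p_0\in P_\sigma$ for all $\sigma\le\theta$. It remains to
integrate Lemma \ref{l2} iii) against $m_0$ and to use \eqref{jensen}.
\end{proof}

\begin{lem}\label{l4}
Let $(\theta^i,p^i)\in\Sigma$ and $\theta^i\to\theta<\infty$. Suppose that either
$\theta=0$, or else $\theta>0$, $|p^i|\to\infty$ and $p^i/|p^i|\to p$. Then
$X(\theta^i,p^i)\to0$ and $U(\theta^i,p^i)\to0$. In the second case
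$p\in P_\theta$.
\end{lem}

\begin{proof}
Consider the second case. If $p\notin P_\theta$, then by \eqref{pos} and homogeneity
some $h_j(\cdot,p^i)$ tends to infinity uniformly on a closed subinterval of
$(0,\theta)$. By \eqref{W} this contradicts $W=1$. Thus $p\in P_\theta$ and
$\theta\le\tau$. For fixed $j$ and $\sigma<\theta$ we have $h_j(\sigma,p)<0$, so
$\chi'(h_j(\sigma,p^i))=0$ for large $i$. The density of $m_0$ is at most $\nu_j$,
and hence $|m_0|\to0$ by dominated convergence.

In the first case $|m_0|\le\theta^i\sum\nu_j\to0$ as well. In both cases
$\theta^i\le\theta_1$ for large $i$, and then $|X|+|U|\le\delta|m_0|$.
\end{proof}

Consider the increasing family of compact convex sets
\[
K_\theta=\{x:\ \la p,x\ra\le1+\Phi(\theta,p)\ \text{ for all }p\in\R^n\},\qquad
K=\bigcup_{\theta>0}K_\theta .
\]
Each of them contains the origin.

\begin{lem}\label{l5}
The set $K$ is open and contains $(1-\eps)S$. The map $X$ is a diffeomorphism of
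$\Sigma$ onto $K\setminus\{0\}$. Write its inverse as $x\mapsto(\Theta(x),p(x))$ and
put $\Theta(0)=0$. Then
\begin{equation}\label{grad}
\nabla\Theta(x)=\frac{p(x)}{\partial_\theta\Phi(\Theta(x),p(x))}\qquad(x\ne0),
\end{equation}
and for $\theta>\tau$
\begin{equation}\label{level}
K_\theta=\{\Theta\le\theta\},\qquad \inter K_\theta=\{\Theta<\theta\}.
\end{equation}
In particular, $\limsup_{x\to0}\Theta(x)\le\tau$.
\end{lem}

\begin{proof}
On $\Sigma$ we have $\nabla_pW=(\nabla_p^2\Phi)p\ne0$, so $\Sigma$ is a smooth manifold
of dimension $n$. Differentiating the equality in \eqref{pX} along $\Sigma$, we get
\begin{equation}\label{form}
\la p,dX\ra=\partial_\theta\Phi\;d\theta .
\end{equation}
If $dX$ vanishes on a tangent vector, then so does $d\theta$, and then so does $dp$,
by Lemma \ref{l3} i). Hence $X$ is a local diffeomorphism on $\Sigma$. By \eqref{pX}
it does not take the value $0$.

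Let $(\theta,p)\in\Sigma$ and $x=X(\theta,p)$. The concave function
\begin{equation}\label{conc}
p'\mapsto\la p',x\ra-\Phi(\theta,p')
\end{equation}
has maximum $1$, attained at $p$ only. So $x\in K_\theta$. For $\theta'<\theta$ we have
$\Phi(\theta',p)<\Phi(\theta,p)$, so $x\notin K_{\theta'}$. Thus $x$ determines first
$\theta$ and then $p$. Therefore $X$ is injective on $\Sigma$, and \eqref{form} gives
\eqref{grad}.

Fix $\theta>\tau$. By Lemma \ref{l3}, every direction is represented by a vector $p$
with $(\theta,p)\in\Sigma$. The maximum of $\la p,\cdot\ra$ on $K_\theta$ is
$1+\Phi(\theta,p)>0$, and it is attained at $X(\theta,p)$. If it is attained at $x$,
then $p$ maximizes \eqref{conc}, so $x=X(\theta,p)$. Every boundary point of a
convex set lies on a supporting hyperplane. Consequently
\[
\partial K_\theta=\{X(\theta,p):\ (\theta,p)\in\Sigma\},\qquad 0\in\inter K_\theta .
\]
Let $E$ be the set of the points $X(\theta',p)$ with $(\theta',p)\in\Sigma$ and
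$\theta'<\theta$. It is open and nonempty, and by injectivity it lies in
$\inter K_\theta\setminus\{0\}$. It is also closed there. Indeed, suppose that points
$X(\theta^i,p^i)$ of $E$ tend to $x\in\inter K_\theta\setminus\{0\}$. By Lemma
\ref{l4}, the numbers $\theta^i$ stay away from $0$ and the vectors $p^i$ are bounded.
By \eqref{pX} the $p^i$ stay away from $0$. So a subsequence converges to some
$(\theta',p)\in\Sigma$, and $\theta'<\theta$ because $x\notin\partial K_\theta$.

For $n\ge2$ connectedness gives $E=\inter K_\theta\setminus\{0\}$. For $n=1$ the same
is true, since by \eqref{pX} the set $E$ contains points of both signs. This proves
\eqref{level}, the openness of $K$, and the equality $X(\Sigma)=K\setminus\{0\}$.

Finally, suppose that $x\in(1-\eps)S$ and $x\notin K$. For each integer $i\ge1$ there
is $p^i$ with $\la p^i,x\ra>1+\Phi(i,p^i)$. Dividing $p^i$ by $\la p^i,x\ra$ and using
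convexity, we may assume instead that $\la p^i,x\ra=1$ and $\Phi(i,p^i)<1$. The convex
function $\Phi(\theta_1,\cdot)$ vanishes only at $0$, so its sublevel sets are bounded.
Hence the $p^i$ have a limit point $p$, and
\[
\la p,x\ra=1,\qquad \Phi(\theta,p)\le1\quad\text{for all }\theta .
\]
If $\la p,z_j(\sigma)\ra>1$ for some $j$ and $\sigma$, then $\Phi_1(\theta,p)\to\infty$ as
$\theta\to\infty$. Therefore $\la p,\cdot\ra\le1$ on the open set $(1-\eps)S$, with
equality at its point $x$. This is impossible.
\end{proof}

\section{Synthesis under an arbitrary convex restriction}

With the functions $\Theta(x)$ and $p(x)$ of Lemma \ref{l5} we define the control
\begin{equation}\label{control}
u(x)=U(\Theta(x),p(x))\quad(x\ne0),\qquad u(0)=0 .
\end{equation}

\begin{thr}\label{t1}
Let $\Omega$ be compact and convex, with $0\in\Omega$. Let $f$ be continuous, and
locally Lipschitz in $(x,u)$ where $u$ lies in the relative interior of $\Omega$.
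Suppose that for some $L\ge0$ and $\mu,\delta>0$
\begin{equation}\label{rem}
|f(x,u)-Ax-Bu|\le L(|x|+|u|)^{1+\mu}\qquad(u\in\Omega,\ |x|+|u|\le\delta),
\end{equation}
and that $\tau<\infty$ for the system \eqref{lin}.

Then the control \eqref{control} solves the synthesis problem for \eqref{sys} in
$Q=\inter K_{\theta_1}$. It is continuous in $Q$, and both $u$ and $\Theta$ are smooth
in $Q\setminus\{0\}$. No solution of \eqref{closed} leaves the origin. Moreover,
\[
\dot\Theta(x)\le-1,\qquad T(x)\le\Theta(x)\qquad(x\ne0),\qquad\qquad
\limsup_{x\to0}\Theta(x)\le\tau .
\]
The same control serves for all $f$ with the given $A,B,L,\mu,\delta$.
\end{thr}

\begin{proof}
The smoothness and the upper limit are given by Lemma \ref{l5}. By Lemma \ref{l3},
for $x\in Q\setminus\{0\}$ the value $u(x)$ lies in the relative interior of $\Omega$
and $|x|+|u(x)|\le\delta$. So \eqref{closed} is locally Lipschitz there. If $x\to0$,
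then $\Theta(x)$ stays bounded, and $|p(x)|\ge1/|x|$ by \eqref{pX}. Lemma \ref{l4},
applied to subsequences, gives $u(x)\to0$.

From \eqref{grad}, \eqref{rem} and \eqref{HJ} we obtain
\begin{equation}\label{dec}
\dot\Theta=\frac{\la p,f(x,u)\ra}{\partial_\theta\Phi}
\le\frac{\la p,Ax+Bu\ra+|p|\,\rho(x,u)}{\partial_\theta\Phi}\le-1 .
\end{equation}
By \eqref{level}, the trajectory from $x$ stays in a compact set $K_\theta\subset Q$.
Since $\Theta>0$ outside the origin, its maximal interval of existence in
$Q\setminus\{0\}$ has length $T(x)\le\Theta(x)$. The velocity is bounded, so the
trajectory has a limit at the time $T(x)$, and by maximality this limit is the origin.

When $\tau>0$, inequality \eqref{dec} does not imply stability, and we need a separate
argument. Suppose that some solution $\xi$ of \eqref{closed} leaves the origin. After
a shift of time, $\xi(0)=0$ and $\xi(t)\ne0$ for $0<t\le t_1$. Then
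\[
0<\Theta(\xi(t))\le\limsup_{s\to0+}\Theta(\xi(s))-t\le\tau-t\qquad(0<t\le t_1).
\]
In particular $\tau>t_1$. By Lemma \ref{l1} there is $p_0\in P_\tau\setminus\{0\}$. Put
\[
\pi(t)=e^{-A^*t}p_0,\qquad g(t)=-\la\pi(t),\xi(t)\ra .
\]
Since $q(s,\pi(t))=q(s+t,p_0)$, we have $\pi(t)\in P_{\tau-t}\subset P_{\Theta(\xi(t))}$.
Lemma \ref{l3} iii) therefore gives
\[
g(t)>|\pi(t)|\,\rho\bigl(\xi(t),u(\xi(t))\bigr)\ge0\qquad(0<t\le t_1).
\]
On the other hand, with $u=u(\xi(t))$,
\[
\dot g=\la q(t,p_0),u\ra-\la\pi(t),f(\xi,u)-A\xi-Bu\ra
\le|\pi(t)|\,\rho(\xi,u)\le g .
\]
As $g(0)=0$, it follows that $g\le0$, a contradiction. So no solution leaves the
origin.

If the origin were unstable, there would be trajectories whose initial points tend to
$0$ and which reach a fixed positive distance from $0$. Continue them by zero after
arrival. On $[0,\theta_1]$ they are equicontinuous and lie in a common compact subset
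of $Q$. The right-hand side of \eqref{closed} is continuous, so a subsequence
converges to a solution which leaves the origin. We have just excluded this.
\end{proof}

One-sided restrictions also arise inside problems with the usual restriction
$|u|\le d$. In the next statement the linear part contains no control at all, and it
may be unstable.

\begin{cor}\label{c1}
Let $f\in C^3$, let $u$ be scalar with $|u|\le d$, and suppose that $f(0,0)=0$ and
$f_u(0,0)=0$. Let the pair $A=f_x(0,0)$, $b=\frac12f_{uu}(0,0)$ be controllable, and
let $A$ have no real eigenvalues. Then the synthesis problem is solved near the origin
by a continuous control which is smooth for $x\ne0$.
\end{cor}

\begin{proof}
For $v\in[0,d^2]$ we have
$f(x,\sqrt v)=Ax+bv+O(|x|^2+|x|\sqrt v+v^{3/2})$. Thus \eqref{rem} holds with
$\mu=1/2$, and $\tau<\infty$ by \eqref{bram}. Theorem \ref{t1} gives a control $v(x)$,
which is positive for $x\ne0$. Take $u(x)=\sqrt{v(x)}$.
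\end{proof}

For linear systems we can say more. Let $T_{\min}(x)=\inf\{\theta:\ x\in S_\theta\}$ be
the optimal time.

\begin{thr}\label{t2}
Consider the system \eqref{lin} with $\Omega$ compact and convex, $0\in\Omega$ and
$\tau<\infty$. Let $\eps\in(0,1)$, and let $\Theta$ and $u$ be constructed with $L=0$.
\begin{itemize}
\item[i)] The continuous control \eqref{control} solves the synthesis problem in the
set $K\supset(1-\eps)S$, which is the whole space if $S=\R^n$. In $K\setminus\{0\}$ we
have $\dot\Theta=-1$ and $T\le\Theta$. If $\tau=0$, then $\Theta$ is continuous and
$T=\Theta$.
\item[ii)] We have $\limsup_{x\to0}T(x)=\tau$. For almost every $x\in\R^n$ the three
quantities $T_{\min}(tx)$, $T(tx)$ and $\Theta(tx)$ have a common limit as $t\to0+$.
\item[iii)] There is a control, smooth for $x\ne0$ and equal to \eqref{control} near
the origin, which solves the synthesis problem in the whole set $S$.
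\end{itemize}
\end{thr}

\begin{proof}
i) By \eqref{grad} and Lemma \ref{l3} ii), we have $u(x)\in\Omega$ and $\dot\Theta=-1$
throughout $K\setminus\{0\}$. Arrival at a time $T\le\Theta$ follows as in the proof of
Theorem \ref{t1}, and that theorem gives continuity and stability. If $\tau=0$, then
$\Theta$ is continuous at $0$ by Lemma \ref{l5}. Letting $t\to T(x)$ in
$\Theta(x(t))=\Theta(x)-t$, we get $T(x)=\Theta(x)$.

ii) The first assertion follows from \eqref{lower} and Lemma \ref{l5}. Consider the
increasing convex cones
\[
C_\theta=\{x:\ \la p,x\ra\le0\ \text{ for all }p\in P_\theta\}\supset S_\theta ,
\]
and put $\tau(x)=\inf\{\theta>0:\ x\in C_\theta\}$. For small $t>0$,
\[
\tau(x)\le T_{\min}(tx)\le T(tx)\le\Theta(tx).
\]
Almost every $x\ne0$ lies on the boundary of no cone $C_\theta$ with rational $\theta$.
Take such an $x$, and suppose that $\Theta(t_ix)\to\theta>\tau(x)$ for a sequence
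$t_i\to0+$. By \eqref{pX} and Lemma \ref{l4}, a limit point $p$ of the unit vectors
$p(t_ix)/|p(t_ix)|$ belongs to $P_\theta$ and satisfies $\la p,x\ra\ge0$. But for a
rational $\theta'\in(\tau(x),\theta)$ we have $x\in\inter C_{\theta'}$ and
$p\in P_{\theta'}$, so $\la p,x\ra<0$. Hence all three quantities tend to $\tau(x)$.

iii) Call a convex body $D$ \emph{contractive} if for each $x\in D$ there is
$v\in\Omega$ such that $x+t(Ax+Bv)\in\inter D$ for all small $t>0$. By i) and
\eqref{level}, the sets $K_\theta$ with $\theta>\tau$ are contractive and lie in $S$.
Every compact subset of $S$ lies in the interior of one of them, for a suitable value
of $\eps$. By linearity, a convex Minkowski combination of contractive bodies is
contractive.

Put $D_s=K_{\theta_1+s}$ for $0\le s\le1$, with the given $\eps$. Choose contractive
bodies $D_2,D_3,\dots$ with union $S$ such that $D_i\subset\inter D_{i+1}$ for $i\ge1$,
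and put $D_{i+t}=(1-t)D_i+tD_{i+1}$ for $0<t<1$. The support function of $D_s$ is
continuous and strictly increasing in $s$. Hence $V(x)=\min\{s\ge0:\ x\in D_s\}$ is
continuous on $S$, and $\{V<s\}=\inter D_s$ for $s>0$.

For $x\in S\setminus D_0$ let $\Omega(x)$ be the set of $v\in\Omega$ such that
$V(x+t(Ax+Bv))<V(x)$ for some $t>0$. This set is nonempty and convex, and each of its
elements belongs to $\Omega(x')$ for all $x'$ near $x$. Also $u(x)\in\Omega(x)$ for
$x\in D_1\setminus D_0$. As in \cite{artstein}, a partition of unity now gives a control
$\tilde u$ on $S$, smooth for $x\ne0$, with $\tilde u=u$ on $D_{1/2}$ and
$\tilde u(x)\in\Omega(x)$ outside $D_0$.

Outside $D_0$ the velocity $Ax+B\tilde u(x)$ lies in the interior of the tangent cone
of $D_{V(x)}$ at $x$, so $V$ decreases strictly along trajectories. A trajectory which
never entered $D_{1/2}$ would have a nonempty compact invariant limit set on which
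$V$ is a constant not less than $1/2$. This is impossible. So every trajectory enters
$D_{1/2}$, and then reaches the origin by i).
\end{proof}

We can now answer the two questions of the Introduction. No assumption is made on the
position of $\Omega$.

\begin{thr}\label{t3}
Consider the system \eqref{lin} with a nonempty compact convex set $\Omega$.
\begin{itemize}
\item[i)] The synthesis problem is solvable in some neighborhood of the origin if and
only if $0\in B\Omega$ and the system is locally null controllable. In this case it is
solved in the whole of $S$ by a continuous control, smooth for $x\ne0$, with
$\limsup_{x\to0}T(x)=\tau$.
\item[ii)] The following are equivalent:
\begin{itemize}
\item[a)] $\tau=0$;
\item[b)] some local synthesis has a controllability function equal to its time of
motion;
\item[c)] some local synthesis has a controllability function satisfying \eqref{kor};
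\item[d)] for some local synthesis the time of motion is continuous in a punctured
neighborhood of the origin.
\end{itemize}
\end{itemize}
\end{thr}

\begin{proof}
Suppose first that $0\notin B\Omega$. Then there is $p$ with $\la p,Bv\ra\ge2$ for all
$v\in\Omega$, and $\la p,\dot x\ra\ge1$ in some ball about the origin, whatever the
control. A trajectory from the point $tp$, with $t>0$ small, must leave this ball
before it can reach the origin. So no synthesis is stable. Since velocities in the
ball are bounded, we also get $\tau>0$.

If $Bu_*=0$ for some $u_*\in\Omega$, we replace $\Omega$ by $\Omega-u_*$. This changes
neither the trajectories nor $S$ and $\tau$. So in the rest of the proof $0\in\Omega$.

i) Local null controllability is obviously necessary. It gives $\tau<\infty$, and then
Theorem \ref{t2} applies.

ii) Theorem \ref{t2} shows that a) implies b). Clearly b) implies c) and d). Under c)
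we have $T(x)\to0$ as $x\to0$, so a) follows from \eqref{lower}. It remains to show
that d) also gives $T(x)\to0$.

Let $D\subset Q$ be a closed ball about the origin such that $T$ is continuous in
$D\setminus\{0\}$. Let $x^i\to0$, $x^i\ne0$. By stability, the backward trajectory of
$x^i$ stays outside some ball about the origin. Along it $T$ grows at unit rate, while
$T$ is bounded on compact subsets of $D\setminus\{0\}$. So this trajectory meets
$\partial D$ at a point $y^i$ at some time $-t_i$, and $T(x^i)=T(y^i)-t_i$.

Pass to a subsequence with $y^i\to y$ and $t_i\to t$. If $t<T(y)$, then by continuous
dependence $x^i$ would tend to a nonzero point of the trajectory from $y$. Hence
$t\ge T(y)$, and $T(x^i)\to0$ along the subsequence. Since the sequence was arbitrary,
$T(x)\to0$ as $x\to0$.
\end{proof}

\begin{rem}
Convexity cannot be dropped. Let $\dot x=u$ in $\R^2$, with $\Omega$ the union of the
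segments $[-1,1]$ of the two coordinate axes. Here $\tau=0$. A control which solves the
synthesis problem is continuous and nonzero in a punctured disc, so its values there
lie on one half-axis. Then the points of this half-axis move out of the disc, which
contradicts stability.
\end{rem}

\medskip
\noindent{\bf Example 1.} Consider $m$ pendulums driven by one force of constant sign:
\[
\ddot\varphi_i+i^2\sin\varphi_i=u\cos\varphi_i,\qquad i=1,\dots,m,\qquad 0\le u\le1 .
\]
Condition \eqref{rem} holds with $\mu=1$. The map $p\mapsto q(\cdot,p)$ is a bijection
of $\R^{2m}$ onto the trigonometric polynomials of degree at most $m$ with zero mean.
By Lemma \ref{l1}, $\tau$ is the greatest length of an interval on which such a
polynomial, not identically zero, can be nonpositive. This length is known
\cite{babenko}:
\[
\tau=\frac{2\pi m}{m+1}.
\]
We recall the reason. Each of these polynomials satisfies
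$\sum_{j=0}^mq\bigl(s+\frac{2\pi j}{m+1}\bigr)=0$. If it is nonpositive on a longer
interval, it therefore vanishes on a subinterval, and so identically. On the other
hand,
\[
q(s)=\frac{1+\cos(m+1)s}{\cos s-\cos\frac{\pi}{m+1}}
\]
is a trigonometric polynomial of degree $m$. It vanishes at the $m+1$ equidistant
points $\frac{(2j+1)\pi}{m+1}$, so its mean is zero, and it is nonpositive on
$\bigl[\frac{\pi}{m+1},2\pi-\frac{\pi}{m+1}\bigr]$.

By Theorem \ref{t1}, for every $m$ there is a continuous nonnegative positional control
which makes the lower position stable and brings all the pendulums exactly to rest,
from every sufficiently close state, in time less than $2\pi$. For the linearized
system the synthesis extends to all null controllable states. By Theorem \ref{t3},
that system has no controllability function.

\medskip
\noindent{\bf Example 2.} Consider the system
\[
\dot x_1=u_1,\qquad\dot x_2=x_1+u_2,\qquad u_1^2+(u_2-1)^2\le1 .
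\]
No nonzero admissible control has an admissible opposite. Here
$q(s,p)=-(p_1-sp_2,\;p_2)^*$. If $p\in P_\theta$, the first component of $q$ vanishes on
$[0,\theta]$, so $p=0$. Thus $\tau=0$, and Theorem \ref{t2} gives a controllability
function which is smooth for $x\ne0$ and is exactly the time of motion.

\begin{thebibliography}{99}

\bibitem{korobov} {\it Korobov, V.I.} A general approach to the solution of the bounded
control synthesis problem in a controllability problem. Mat. Sb. 109(151) (1979),
582--606.

\bibitem{ks} {\it Korobov, V.I. and Sklyar, G.M.} Methods for constructing positional
controls, and an admissible maximum principle. Differ. Uravn. 26(11) (1990),
1914--1924.

\bibitem{cks} {\it Choque-Rivero, A.E., Korobov, V.I. and Skoryk, V.A.} Controllability
function as time of motion. I. Mat. Fiz. Anal. Geom. 11(2) (2004), 208--225; English
translation: arXiv:1509.05127.

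\bibitem{brammer} {\it Brammer, R.F.} Controllability in linear autonomous systems with
positive controllers. SIAM J. Control 10 (1972), 339--353.

\bibitem{sy} {\it Saperstone, S.H. and Yorke, J.A.} Controllability of linear
oscillatory systems using positive controls. SIAM J. Control 9 (1971), 253--262.

\bibitem{bianchini} {\it Bianchini, R.M.} Instant controllability of linear autonomous
systems. J. Optim. Theory Appl. 39 (1983), 237--250.

\bibitem{smirnov} {\it Smirnov, G.V.} Stabilization by constrained controls. SIAM J.
Control Optim. 34 (1996), 1616--1649.

\bibitem{ab} {\it Ancona, F. and Bressan, A.} Nearly time optimal stabilizing patchy
feedbacks. arXiv:math/0512531.

\bibitem{wcm} {\it Weng, W., Chitour, Y. and Mason, P.} Finite-time stabilization of
linear systems via optimal control. arXiv:2607.22191.

\bibitem{xz} {\it Xie, Q. and Zhou, B.} Semi-global exact prescribed-time stabilization
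of linear systems by bounded linear time-varying feedback. arXiv:2609.07281.

\bibitem{bb} {\it Bhat, S.P. and Bernstein, D.S.} Finite-time stability of continuous
autonomous systems. SIAM J. Control Optim. 38 (2000), 751--766.

\bibitem{hl} {\it Hu, T. and Lin, Z.} Composite quadratic Lyapunov functions for
constrained control systems. IEEE Trans. Automat. Control 48 (2003), 440--450.

\bibitem{gthl} {\it Goebel, R., Teel, A.R., Hu, T. and Lin, Z.} Conjugate convex
Lyapunov functions for dual linear differential inclusions. IEEE Trans. Automat.
Control 51 (2006), 661--666.

\bibitem{artstein} {\it Artstein, Z.} Stabilization with relaxed controls. Nonlinear
Anal. 7 (1983), 1163--1173.

\bibitem{babenko} {\it Babenko, A.G.} An extremal problem for polynomials. Math. Notes
35 (1984), 181--186.

\end{thebibliography}
\end{document}
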